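\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Nontrivial Universal Wyner--Ziv Coding of Finite-Alphabet Sources Is Possible Only under Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy coding of a memoryless source when the decoder observes it through a memoryless channel that the encoder does not know. For squared error, Reani and Merhav bounded the redundancy of a universal distributed scheme by a constant. Here we determine when the redundancy can be zero. Fix a finite-alphabet source, a finite-valued distortion measure, a distortion level above the minimum, and a positive rate below the ordinary rate-distortion function. We prove that one encoder can serve every channel for which this rate and distortion are achievable if and only if the distortion measure is equivalent to the logarithmic loss of a function of the source. In all other cases, finitely many channels already force a positive redundancy, even with common randomness and a decoder that knows the channel. The negative conclusion also holds, in the same range of rates and distortions, for every bounded real source under squared error. The logarithmic exception disappears when the correlated source must itself be conveyed losslessly by a second encoder of sufficiently large finite rate. The proofs rest on a single-letter converse that also answers a question of Watanabe and Kuzuoka.
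\\\\{\bf Index Terms: Universal source coding, Wyner--Ziv coding, multi-terminal source coding, logarithmic loss, Heegard--Berger problem.}
\end{abstract}

\section{Introduction}
Suppose that two correlated sources are encoded separately and decoded together. Each encoder can learn the law of its own source from its data, but it learns nothing about the dependence between the sources. In lossless coding this ignorance is free. Csisz\'ar and K\"orner \cite{CK} showed that a single code of given rates works for every finite-alphabet memoryless pair for which these rates lie inside the Slepian--Wolf region \cite{SW}. The solved lossy problems look different. They include the Wyner--Ziv problem, in which the second source is available at the decoder \cite{WZ,Wyner}, the Berger--Yeung problem, in which it is encoded and reproduced losslessly \cite{BY}, logarithmic loss \cite{CW}, and full-support finite sources at low distortions \cite{CSX}. In these solutions the quantizers are, in general, optimized for the joint law.

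One response is to accept a redundancy. Ziv \cite{Ziv} showed that dithered scalar quantization with entropy coding loses at most $0.754$ bits per sample under squared error. Zamir \cite{Zamir} obtained half a bit in the Wyner--Ziv problem with a source-independent Gaussian test channel. Reani and Merhav \cite{RM} combined dithered quantizers with universal Slepian--Wolf coding and came within $0.754$ bits per user of the unknown optimal sum rate. These are upper bounds, and they do not say whether a better scheme could remove the redundancy. A second response is to assume that the channel from the source to the side information is known, as in \cite{MZ,JVW}.

The difficulty in proving a lower bound is that an encoder for several possible channels is a Heegard--Berger code \cite{HB}, whose optimal rate is unknown for general non-degraded channels. Watanabe and Kuzuoka \cite[Sec.~III-D]{WK} formulated the natural requirement: one code of rate $R$ should attain distortion $D$ for every channel whose Wyner--Ziv function at $D$ is at most $R$. They left its feasibility open even for a uniform binary source, Hamming distortion and two particular channels.

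In this paper, we settle the question for every finite-alphabet source and every finite-valued distortion measure, at every point where $D$ exceeds the minimum distortion and $R$ is positive but too small to do without the side information. The answer depends only on the distortion measure. If it is equivalent to the logarithmic loss of a function of the source, universal codes exist at all these points. Otherwise they exist at none of them. We also prove the negative result for a class of continuous problems that includes every bounded real source under squared error, and we show that the logarithmic exception is lost in the Berger--Yeung problem when the second rate is large enough. The redundancies we obtain depend on the source and the operating point, and we do not compute them.

The proof has two parts. The first shows that a block code which is optimal for several sufficiently noisy channels yields one single-letter test channel which is optimal for all of them. It uses the chain rule in a random order, as in Han's inequalities \cite{Han} and the area theorem \cite{AKB}, and the standard comparison of a channel with an erasure channel (see \cite{PW}). The second part shows that such a test channel must be an erasure channel and that it determines the distortion measure. It uses erased side information \cite{VW} and the convex-envelope method of \cite{WW}. Jiao, Courtade, Venkat and Weissman \cite{JCVW} gave a different characterization of logarithmic loss, from a data-processing axiom. The one given here concerns the existence of codes.

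Section 2 defines the problem and proves the single-letter converse. Section 3 contains the characterization. Section 4 treats continuous alphabets, and Section 5 treats a second encoder of finite rate.

\section{Problem Formulation and Basic Results}
Logarithms are natural. Capital letters stand for random variables, and bold capitals for blocks of length $n$. For nonnegative vectors $\pi,v$ indexed by a finite set $\cX$, we write $|\pi|=\sum_x\pi_x$ and $\ip{\pi}{v}=\sum_x\pi_xv_x$, and $\pi v$ is the coordinatewise product. The unit vectors are $\delta_x$, and $\one$ is the all-ones vector.

The source $X$ is memoryless, with a strictly positive law $P$ on $\cX$. The side information $Y$ is the output of a memoryless channel $W$ with input $X$ and a finite output alphabet. The distortion measure is a function $d:\cX\times\hat{\cX}\to[0,\infty)$. The set $\hat{\cX}$ is arbitrary and $d$ may be unbounded. After subtracting a function of $x$, we assume that $\inf_{\hat x}d(x,\hat x)=0$ for every $x$, so that the minimum distortion is $0$.

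The encoder and the decoder share a random variable $Z$, such as a dither, which is independent of the sources. An encoder is a map $f_n(\bX,Z)\in\{1,\ldots,M_n\}$, and we put $T=(f_n(\bX,Z),Z)$. A sequence of encoders {\it serves} $W$ at $(R,D)$ if there are decoders $\hat{\bX}=g_n(T,\bY)$ such that
\begin{equation}
\limsup_{n\to\infty}\frac1n\log M_n\le R,\qquad
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb{E}\,d(X_t,\hat X_t)\le D .
\end{equation}
The encoders may depend on $P$. The decoders may depend on both $P$ and $W$.

The Bayes risk and the entropy, extended homogeneously to all $\pi\ge0$, are
\begin{equation}
\phi(\pi)=\inf_{\hat x}\sum_x\pi_xd(x,\hat x),\qquad
H(\pi)=|\pi|\log|\pi|-\sum_x\pi_x\log\pi_x .
\end{equation}
Both are concave and vanish at each $\delta_x$. The function $\phi$ is continuous: it is upper semicontinuous as an infimum of linear functions, and lower semicontinuous as a finite concave function on a polyhedron \cite[Th.~10.2]{Rock}. By compactness of the simplex, $\phi$ is approximated uniformly there by restricting $\hat{\cX}$ to finite subsets. Hence the coding theorems for finite reconstruction alphabets apply, and they depend on $d$ only through $\phi$.

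A {\it test channel} $V$ produces $U$ from $X$, with $U-X-Y$ a Markov chain. We identify it with the law $\mu$ of the vector $v=P_{X|U}(\cdot|U)/P$. This is a probability measure on the compact set $\{v\ge0:\ip{P}{v}=1\}$ with $\int v\,d\mu=\one$. Conversely, every such $\mu$ defines a test channel $V(dv|x)=v_x\mu(dv)$. For a homogeneous function $F$, let
\begin{equation}
F_V(\pi)=\int F(\pi v)\,\mu(dv),\qquad\text{and let}\qquad I(\pi,V)=H(\pi)-H_V(\pi).
\end{equation}
With $\pi^y_x=P_xW(y|x)$, the rate $I(X;U|Y)$ and the least distortion attainable from $(U,Y)$ are
\begin{equation}
I_W(V)=\sum_yI(\pi^y,V),\qquad D_W(V)=\sum_y\phi_V(\pi^y).
\end{equation}
The set of test channels is weakly compact, and these functions are continuous on it. By the Wyner--Ziv theorem \cite{WZ}, the least rate at which a known channel $W$ can be served with distortion $D$ is
\begin{equation}
R_W(D)=\min\{I_W(V):D_W(V)\le D\}.
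\label{eq:wz}
\end{equation}
This function is convex and vanishes for large $D$. It is therefore continuous on $D>0$ and strictly decreasing where it is positive. For constant $Y$ it is the ordinary rate-distortion function, denoted by $R_P(D)$.

Following \cite{WK}, we call $(R,D)$ {\it universally achievable} if one sequence of encoders serves, at $(R,D)$, every $W$ with $R_W(D)\le R$. This is automatic if $R=0$ or $R\ge R_P(D)$. The case $D=0$ includes lossless coding and is not studied here. We call $(R,D)$ {\it nontrivial} if
\begin{equation}
D>0\quad\text{and}\quad 0<R<R_P(D).
\end{equation}

A channel is {\it tight} if $R_W(D)=R$. The {\it redundancy} $c(\cW)$ of a finite set $\cW$ of tight channels is the infimum of all $c$ such that one sequence of encoders serves every $W\in\cW$ at $(R+c,D)$. Its single-letter counterpart is
\begin{equation}
\Delta(\cW)=\min\Big\{\max_{W\in\cW}I_W(V)-R:\ D_W(V)\le D\text{ for all }W\in\cW\Big\}.
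\end{equation}
Finally, let $\theta(W)=\sum_y\min_xW(y|x)$. Our first result compares the two redundancies.

\begin{theorem}
\label{th:sandwich}
Let $(R,D)$ be nontrivial, let $\cW$ be a finite set of tight channels, and let $\theta=\min_{W\in\cW}\theta(W)$. Then
\begin{equation}
\theta\,\Delta(\cW)\le c(\cW)\le\Delta(\cW).
\end{equation}
In particular, if $\theta>0$, then $c(\cW)=0$ if and only if one test channel attains the minimum in (\ref{eq:wz}) for all $W\in\cW$.
\end{theorem}

The lower bound follows from the next lemma, which holds at every block length.

\begin{lemma}
\label{lem:converse}
Fix an encoder of length $n$ and $0<\theta\le1$. There is a test channel $V$ such that, for every $W$ with $\theta(W)\ge\theta$ and every decoder with average distortion $D_n$ under $W$,
\begin{equation}
D_W(V)\le D_n,\qquad
\frac1nI(\bX;T|\bY)\ge(1-\theta)R_W(D_n)+\theta I_W(V).
\label{eq:converse}
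\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:converse}]
Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Given any channel $O$ with input alphabet $\cX$, pass each $X_s$, $s\ne J$, independently through $O$, and call the outputs $\mathbf{O}^{-J}$. Let $V[O]$ be the test channel
\[
X_J\longrightarrow(J,T,\mathbf{O}^{-J}).
\]
If $O'$ is a degraded version of $O$, then $V[O']$ is a degraded version of $V[O]$, and so
\begin{equation}
I_W(V[O'])\le I_W(V[O]),\qquad D_W(V[O'])\ge D_W(V[O]).
\label{eq:degraded}
\end{equation}
Let $E_\theta$ be the erasure channel with erasure probability $\theta$. We take $V=V[E_\theta]$, which does not depend on $W$.

The reconstruction $\hat X_J$ is a function of $Y_J$ and $(J,T,\bY^{-J})$. Therefore
\begin{equation}
D_W(V[W])\le D_n,\qquad I_W(V[W])\ge R_W(D_n).
\label{eq:own}
\end{equation}
Since $\theta(W)\ge\theta$, we can write $W(y|x)=\theta q(y)+(1-\theta)W'(y|x)$ for a law $q$ and a channel $W'$. Thus $W$ is a degraded version of $E_\theta$. The first inequality in (\ref{eq:converse}) now follows from (\ref{eq:degraded}) and (\ref{eq:own}).

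For the second, draw independent uniform variables $\tau_1,\ldots,\tau_n$ on $[0,1]$ and apply the chain rule in the order that they define:
\[
I(\bX;T|\bY)=\sum_{t=1}^n\mathbb{E}_\tau\,I\big(X_t;T\,\big|\,\bY,(X_s:\tau_s<\tau_t)\big).
\]
Given $\tau_t=z$, every other letter is revealed independently with probability $z$. The other letters are independent of $(X_t,Y_t)$, so they can be moved from the conditioning to the second argument. This gives
\begin{equation}
\frac1nI(\bX;T|\bY)=\int_0^1I_W(V[O_z])\,dz,
\label{eq:area}
\end{equation}
where $O_z$ outputs independent observations through $W$ and through $E_{1-z}$. For every $z$, the channel $W$ is a degraded version of $O_z$, so the integrand is at least $R_W(D_n)$. For $z\ge1-\theta$, the channel $E_\theta$ is a degraded version of $O_z$, so the integrand is at least $I_W(V)$. Use the first bound on $[0,1-\theta]$ and the second on $[1-\theta,1]$.
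\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sandwich}]
The upper bound is the usual scheme \cite{WZ,HB}: quantize with a minimizing test channel, which can be taken to have finitely many outputs by Carath\'eodory's theorem, and bin at rate $\max_WI_W(V)$.

For the lower bound, let $\theta>0$ and suppose that $\cW$ is served at $(R+c,D)$. Apply Lemma \ref{lem:converse} for each $n$, use $I(\bX;T|\bY)\le\log M_n$, and pass to a subsequential limit $V$ of the test channels. For every $W\in\cW$ we obtain $D_W(V)\le D$ and $R+c\ge(1-\theta)R+\theta I_W(V)$. Hence $c\ge\theta\Delta(\cW)$.
\end{proof}

This already answers the question in \cite[Sec.~III-D]{WK}.

\begin{corollary}
Let $X$ be uniform on $\{0,1\}$, with Hamming distortion. Let $W_1$ be the Z-channel with $W_1(1|0)=\beta\in(0,1)$ and $W_1(1|1)=1$, and let $W_2$ be its mirror image. For $0<D<\beta/2$ and $R=R_{W_1}(D)=R_{W_2}(D)$, we have $c(\{W_1,W_2\})>0$.
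\end{corollary}

\begin{proof}
Under $W_1$, the output $0$ reveals $X$, and the output $1$ leaves the vector $\pi=(\beta/2,1/2)$. So (\ref{eq:wz}) is the rate-distortion problem of the binary source $\pi/|\pi|$ at distortion $D'=D/|\pi|<\beta/(1+\beta)$. By strict concavity of the binary entropy, the posteriors of an optimal test channel are exactly $(D',1-D')$ and $(1-D',D')$. With $r=(1-D')/D'$, its likelihood ratios $v_0/v_1$ therefore form the set $\{r/\beta,1/(r\beta)\}$. For $W_2$ they form the set $\{r\beta,\beta/r\}$. These sets differ, so $\Delta>0$. Also $\theta=\beta>0$.
\end{proof}

\section{Characterizing the Distortion Measures with No Redundancy}
For a function $\chi$ on $\cX$, let $\chi_*\pi$ be the image of $\pi$ under $\chi$. We call $d$ {\it logarithmic} if there are a function $\chi$ and a constant $a>0$ such that
\begin{equation}
\phi(\pi)=aH(\chi_*\pi)\qquad\text{for all }\pi\ge0.
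\label{eq:log}
\end{equation}
Such a measure is equivalent to logarithmic loss, in the sense that it has the same Bayes risk as $a\log(1/q(\chi(x)))$, where the reconstruction $q$ is a positive law on $\chi(\cX)$. The main result is the following.

\begin{theorem}
\label{th:main}
Let $\cX$ be finite, let $P$ be strictly positive, let $d$ be finite-valued, and let $(R,D)$ be nontrivial. Then $(R,D)$ is universally achievable if and only if $d$ is logarithmic. If $d$ is not logarithmic, there is a finite set $\cW$ of tight channels, each with at most $|\cX|+3$ outputs, such that $c(\cW)>0$.
\end{theorem}

\noindent{\it Remark}. If $d$ is bounded, then $\phi$ is Lipschitz, whereas $H(\chi_*\pi)$ is not Lipschitz unless $\chi$ is constant. Thus no nontrivial point is universally achievable for a bounded distortion measure, and in particular for a finite reconstruction alphabet.

\medskip
We first describe the channels used in the proof. Let $m=(\pi^0,\pi^1,\pi^2)$ be a triple of nonnegative vectors, and put
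\[
I_m(V)=\sum_jI(\pi^j,V),\qquad D_m(V)=\sum_j\phi_V(\pi^j),\qquad
r_m(D)=\min\{I_m(V):D_m(V)\le D\}.
\]
If $\sum_j\pi^j\le P$, let $W_m$ be the channel that, on input $x$, outputs a new symbol $\star_j$ with probability $\pi^j_x/P_x$, and otherwise outputs $x$. An output that reveals $X$ contributes neither rate nor distortion. Hence $I_{W_m}=I_m$, $D_{W_m}=D_m$ and $R_{W_m}=r_m$.

\begin{lemma}
\label{lem:common}
Let $(R,D)$ be nontrivial and put $\kappa=R/D$. Suppose that $c(\cW)=0$ for every finite set of tight channels of the form $W_m$. Then there is a test channel $V$ with $0<I(P,V)<\infty$ and the following properties.
\begin{enumerate}
\item[(a)] $I(\pi,V)=\kappa\,\phi_V(\pi)$ for all $\pi\ge0$.
\item[(b)] Let $\pi,\pi'$ be strictly positive, and let $m=(P,t\pi,t'\pi')$. For all sufficiently small $t,t'\ge0$ there is a $\lambda>0$, depending on $m$, such that $V$ minimizes $I_m+\lambda D_m$ over all test channels.
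\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:common}]
By continuity, there is an $\varepsilon_0<1$ with $\varepsilon_0R_P(D/\varepsilon_0)>R$. Consider all triples $m=(P,t\pi,t'\pi')$ with $\varepsilon_0(P+t\pi+t'\pi')\le P$. By homogeneity,
\[
r_{\varepsilon m}(D)=\varepsilon\,r_m(D/\varepsilon).
\]
This is continuous in $\varepsilon>0$ and vanishes for small $\varepsilon$. It exceeds $R$ at $\varepsilon_0$, because $r_m\ge R_P$. So $W_{\varepsilon m}$ is tight for some $\varepsilon=\varepsilon(m)\in(0,\varepsilon_0)$. The output $\star_0$ shows that $\theta(W_{\varepsilon m})\ge\varepsilon>0$.

By Theorem \ref{th:sandwich}, the compact sets $\{V:I_{\varepsilon m}(V)\le R,\ D_{\varepsilon m}(V)\le D\}$ have the finite intersection property. Let $V$ belong to all of them. Since $r_{\varepsilon m}(D)=R>0$ and $r_{\varepsilon m}$ is strictly decreasing where it is positive, both inequalities are equalities. A supporting line of $r_{\varepsilon m}$ at $D$ has a finite negative slope, which gives (b).

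The equalities also give $I_m(V)=\kappa D_m(V)\in(0,\infty)$. Subtracting this identity for $(P,0,0)$ from the one for $(P,t\pi,0)$ proves (a) for positive $\pi$. It extends to all $\pi\ge0$ by continuity.
\end{proof}

The multiplier in (b) depends on $m$. The next lemma, proved in Appendix A, will remove this dependence.

\begin{lemma}
\label{lem:linear}
Let $A_\pi,B_\pi$ be vectors in a real vector space, indexed by a set that contains an element $P$. Suppose that the vectors $B_\pi$ span a space of dimension at least two. Suppose also that for all $\pi,\pi'$ and all sufficiently small rational $t,t'\ge0$, there is a $\lambda>0$ with
\begin{equation}
\lambda\,(A_P+tA_\pi+t'A_{\pi'})=B_P+tB_\pi+t'B_{\pi'} .
\label{eq:parallel}
\end{equation}
Then there is one constant $s>0$ such that $A_\pi=sB_\pi$ for all $\pi$.
\end{lemma}

We will also use the fact that the logarithm of a nonconstant ratio of affine functions is not a rational function. Indeed, on a suitable line its derivative has a pole with nonzero residue, and the derivative of a rational function has no such pole.

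\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose first that (\ref{eq:log}) holds. Then $I_W(V)\ge H(\chi(X)|Y)-D_W(V)/a$, with equality when $U$ is an erased version of $\chi(X)$. This gives the familiar formula (cf.\ \cite{CW})
\begin{equation}
R_W(D)=\max\{H(\chi(X)|Y)-D/a,\,0\}.
\label{eq:logwz}
\end{equation}
Put $b=R+D/a$ and $k=\lfloor nR/b\rfloor$. Using $Z$, the encoder bins $(\chi(X_1),\ldots,\chi(X_k))$ at random into $\lceil\exp(kb+n^{2/3})\rceil$ bins. If $R_W(D)\le R$, then $H(\chi(X)|Y)\le b$, and the Slepian--Wolf decoder recovers these letters with probability tending to one. Let the decoder choose its reconstructions from a finite set that approximates $\phi$ within $\epsilon$. Its limiting distortion is at most $(1-R/b)ab+\epsilon=D+\epsilon$. Letting $\epsilon$ tend to zero slowly proves universal achievability.

Conversely, suppose that no finite set of tight channels $W_m$ has positive redundancy. Take $V$ from Lemma \ref{lem:common}, and let $\cS$ be the support of its measure $\mu$. We show in five steps that $d$ is logarithmic.

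\medskip\noindent{\it Step 1: optimality conditions.}
Fix $m$ and $\lambda$ as in (b), and let
\[
G_m(v)=\sum_j\big[\lambda\phi(\pi^jv)-H(\pi^jv)\big].
\]
Then $\mu$ minimizes $\int G_m\,d\mu$ subject to $\int v\,d\mu=\one$. As a function of the right-hand side of the constraint, the minimum over nonnegative measures is finite, convex and homogeneous on the nonnegative orthant. A subgradient $\ell$ at the interior point $\one$ therefore satisfies
\begin{equation}
G_m(v)\ge\ip{\ell}{v}\quad\text{for all }v\ge0,\qquad\text{with equality on }\cS.
\label{eq:support}
\end{equation}
Here equality holds $\mu$-almost everywhere by optimality, and on all of $\cS$ by continuity.

Fix $v\in\cS$, and restrict (\ref{eq:support}) to the open face of vectors that have the same positive coordinates as $v$. The entropy terms are smooth on this face. So the concave function $\sum_j\phi(\pi^j\,\cdot)$ is touched from below at $v$ by a smooth function, and it is differentiable there. The same is then true of each concave summand. Since $\pi$ is an arbitrary positive vector, $\phi$ is differentiable along the whole open face. Whenever $v_x>0$, we obtain
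\begin{equation}
\sum_j\pi^j_x\left[\lambda\,\partial_x\phi(\pi^jv)+\log\frac{\pi^j_xv_x}{\ip{\pi^j}{v}}\right]=\ell_x ,
\label{eq:first}
\end{equation}
where zero vectors $\pi^j$ are omitted.

For distinct $v,v'\in\cS$ and a letter $x$ with $v_x,v'_x>0$, define
\begin{align}
A_\pi(x,v,v')&=\pi_x\big[\partial_x\phi(\pi v)-\partial_x\phi(\pi v')\big],\\
B_\pi(x,v,v')&=\pi_x\log\frac{v'_x\ip{\pi}{v}}{v_x\ip{\pi}{v'}} .
\end{align}
Regard $A_\pi$ and $B_\pi$ as vectors indexed by such triples $(x,v,v')$. They are homogeneous of degree one in $\pi$. Subtracting (\ref{eq:first}) for $v'$ from (\ref{eq:first}) for $v$ gives (\ref{eq:parallel}).

\medskip\noindent{\it Step 2: at least two letters are shared.}
Call $x$ {\it shared} if $v_x>0$ for at least two points $v\in\cS$. Any two letters $x\ne y$ are both positive at some point of $\cS$. Otherwise $\pi=\delta_x+\delta_y$ would give $\phi_V(\pi)=0<I(\pi,V)$, contrary to (a). If no letter were shared, it would follow that $\cS=\{\one\}$, contrary to $I(P,V)>0$.

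Suppose that exactly one letter $x$ is shared. Then all the other letters are positive at one and the same point $v^*$, which also has $v^*_x>0$. The only other point of $\cS$ is $\delta_x/P_x$. So $V$ outputs $v^*$ with probability one on every input $y\ne x$, and with some probability $\beta\in(0,1)$ on input $x$. Fix $y\ne x$, and apply (a) to $\pi=\delta_x/\beta+\epsilon\delta_y$. Bounding the mutual information by the average divergence from $V(\cdot|x)$, we get
\[
\kappa\,\phi(\delta_x+\epsilon\delta_y)=I(\pi,V)\le\epsilon\log(1/\beta).
\]
On the other hand, $H(\delta_x+\epsilon\delta_y)\ge\epsilon\log(1/\epsilon)$. Now use (\ref{eq:support}) for $m=(P,0,0)$. Equality at $\delta_x/P_x$ gives $\ell_x=0$, and hence
\[
\frac{\ell_y}{P_y}\le\frac{\lambda\phi(\delta_x+\epsilon\delta_y)-H(\delta_x+\epsilon\delta_y)}{\epsilon}
\le\frac{\lambda}{\kappa}\log\frac1\beta-\log\frac1\epsilon .
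\]
This is impossible as $\epsilon\to0$.

\medskip\noindent{\it Step 3: the multiplier is constant.}
Choose triples $(x,v,v')$ and $(y,w,w')$ with $x\ne y$. The corresponding coordinates of $B_\pi$ are $\pi_xL_1(\pi)$ and $\pi_yL_2(\pi)$, where $L_1,L_2$ are logarithms of nonconstant ratios of linear forms. If all the vectors $B_\pi$ were parallel, then $\pi_xL_1=C\pi_yL_2$ for a constant $C$. Differentiation in $\pi_x$ would give
\[
L_1=C\pi_y\partial_xL_2-\pi_x\partial_xL_1 ,
\]
which is rational, a contradiction. So Lemma \ref{lem:linear} applies, and $A_\pi=sB_\pi$ for some $s>0$.

Put $\Gamma=\phi-sH$. We have shown that, for every positive $\pi$, the number
\begin{equation}
F_x(\pi)=\partial_x\Gamma(\pi v)
\label{eq:F}
\end{equation}
is the same for all $v\in\cS$ with $v_x>0$.

\medskip\noindent{\it Step 4: $V$ is an erasure channel.}
By (a),
\begin{equation}
\Gamma_V=\frac1\kappa H-\Big(s+\frac1\kappa\Big)H_V ,
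\label{eq:GV}
\end{equation}
which is smooth on the positive orthant. We may differentiate $\phi_V$ and $H_V$ under the integral sign, because the difference quotients of concave functions are monotone. Since $\int v_x\,d\mu=1$,
\[
\partial_x\Gamma_V(\pi)=\int_{\{v_x>0\}}v_x\,\partial_x\Gamma(\pi v)\,\mu(dv)=F_x(\pi).
\]
Thus each $F_x$ is smooth and $\partial_yF_x=\partial_xF_y$. By (\ref{eq:F}), $\Gamma$ is smooth on the open face of each $v\in\cS$.

Write $x\sim y$ if $v_x=v_y$ for all $v\in\cS$, and let $\chi$ map a letter to its equivalence class. There are at least two classes, since $\cS\ne\{\one\}$. Let $x\not\sim y$. After exchanging the two letters if necessary, choose $v\in\cS$ with $v_x>v_y$. If $v_y=0$, then (\ref{eq:F}) does not involve $\pi_y$, so $\partial_yF_x=0$. If $v_y>0$, then
\[
v_y\,\partial_x\partial_y\Gamma(\pi v)=\partial_yF_x(\pi)=\partial_xF_y(\pi)=v_x\,\partial_x\partial_y\Gamma(\pi v),
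\]
and again $\partial_yF_x=0$. In both cases $\partial_x\partial_y\Gamma_V$ vanishes identically. Computing this derivative from (\ref{eq:GV}) gives
\begin{equation}
\int\frac{v_xv_y}{\ip{\pi}{v}}\,\mu(dv)=\frac{\eta}{|\pi|},\qquad\text{where }\eta=\frac1{1+\kappa s}\in(0,1).
\label{eq:transform}
\end{equation}

At $\pi=P$, this says that $\nu(dv)=v_xv_y\mu(dv)/\eta$ is a probability measure. At $\pi=P+\epsilon\delta_z$, for any letter $z$, it says that
\[
\int\frac{\nu(dv)}{1+\epsilon v_z}=\frac1{1+\epsilon}.
\]
Expanding in $\epsilon$ gives $\int v_z\,d\nu=\int v_z^2\,d\nu=1$. Hence $\nu$ is the point mass at $\one$. Consequently $\mu(\{\one\})=\eta$, and almost every other $v$ has $v_xv_y=0$ whenever $x\not\sim y$. Such a $v$ is supported on one class and is constant there. In other words, $V$ erases with probability $\eta$ and otherwise outputs $\chi(X)$.

\medskip\noindent{\it Step 5: the Bayes risk.}
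We now have $I(\pi,V)=(1-\eta)H(\chi_*\pi)$. If $\pi$ is supported on one class, then (a) gives $0\le\eta\phi(\pi)\le\phi_V(\pi)=0$. So only the erasure contributes to $\phi_V$, and $\phi_V=\eta\phi$ everywhere. Using (a) once more,
\[
\phi(\pi)=\frac{1-\eta}{\kappa\eta}H(\chi_*\pi)=sH(\chi_*\pi).
\]
Thus $d$ is logarithmic.
\end{proof}

\section{Extending the Converse to Continuous Alphabets}
We now turn to a class that contains the bounded real sources and the squared error of \cite{RM}. The side information may have a continuous alphabet. Formula (\ref{eq:wz}), with an infimum, remains the optimal rate for a known channel \cite{Wyner}, and the other definitions are unchanged.

\begin{theorem}
\label{th:cont}
Let $\cX$ and $\hat{\cX}$ be compact metric spaces. Let $d$ be continuous, and suppose that $d(x,\cdot)$ has a unique minimizer for every $x$. For every law $P$ on $\cX$ and every nontrivial $(R,D)$, there is a finite set $\cW$ of tight channels, with outputs in $\cX\cup\{\star_0,\star_1,\star_2\}$, such that $c(\cW)>0$.
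\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:cont}]
We may assume that $\cX$ is the support of $P$. In place of positive vectors we use measures $\pi=wP$, with $w$ continuous and strictly positive. In this proof, $\ip{w}{v}=\int wv\,dP$.

Represent a test channel by the law $\mu$ of its posterior $\rho=P_{X|U}$. These laws are the probability measures with barycenter $P$ on the space of laws on $\cX$, and they form a weakly compact set. With $\rho(w)=\int w\,d\rho$,
\[
\phi_V(wP)=\int\phi(w\rho)\,\mu(d\rho),\qquad
I(wP,V)=\int\rho(w)\,D_{\rm KL}\!\left(\frac{w\rho}{\rho(w)}\,\Big\|\,\frac{wP}{P(w)}\right)\mu(d\rho).
\]
The first expression is continuous in $\mu$ and the second is lower semicontinuous. The proof of Lemma \ref{lem:converse} applies to any $W$ that is a degraded version of $E_\theta$. These facts are all that is needed for the lower bound in Theorem \ref{th:sandwich} and for part (b) of Lemma \ref{lem:common}. So, if the present theorem fails, there is a $V$ with $0<I(P,V)<\infty$ that satisfies (b).

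As $I(P,V)$ is finite, we can write $V(du|x)=v_u(x)\mu(du)$, with $\ip{1}{v_u}=1$. For each $w$, choose a measurable Bayes reconstruction $\hat x_w(u)$ for the measure $wv_uP$, and use the same choice for positive multiples of $w$. Let $m=(w_jP)_j$ and $\lambda$ be as in (b), omitting zero terms. For any test channel with density $\tilde v_u(x)$ with respect to $\mu$, the objective $I_m+\lambda D_m$ is at most
\[
\sum_j\iint w_j(x)\,\tilde v_u(x)\left[\log\frac{\tilde v_u(x)\ip{w_j}{1}}{\ip{w_j}{v_u}}+\lambda d(x,\hat x_{w_j}(u))\right]\mu(du)P(dx),
\]
with equality at $\tilde v=v$. Hence $v$ minimizes this expression. For each $x$ the unique minimizer is a Gibbs density. It follows that
\begin{equation}
\sum_jw_j(x)\left[\log\frac{v_u(x)}{\ip{w_j}{v_u}}+\lambda d(x,\hat x_{w_j}(u))\right]
\label{eq:gibbs}
\end{equation}
is, almost everywhere, a function of $x$ alone. For $m=(P,0,0)$, this shows that $v_u$ has a version that is continuous and strictly positive in $x$. We use that version.

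Fix a countable dense set $\mathcal{C}$ of strictly positive continuous functions that contains $1$ and is closed under $w\mapsto1+\epsilon w$ for rational $\epsilon>0$. Functions in $\mathcal{C}$ and small rational $t,t'$ give countably many triples $m$. For almost every pair $(u,u')$, the expressions (\ref{eq:gibbs}) for $u$ and $u'$ agree for all these $m$ and, by continuity, for all $x$. Since $I(P,V)>0$, we can fix such a pair with $v:=v_u\ne v':=v_{u'}$. Put $L=\log(v'/v)$ and
\[
A_w(x)=w(x)\big[d(x,\hat x_w(u))-d(x,\hat x_w(u'))\big],\qquad
B_w(x)=w(x)\left[L(x)+\log\frac{\ip{w}{v}}{\ip{w}{v'}}\right].
\]
These functions, indexed by $w\in\mathcal{C}$, satisfy (\ref{eq:parallel}), with $w=1$ in the role of $P$.

We check that they are not all multiples of $B_1=L$. Choose $x,y$ with $L(x)>0>L(y)$, and $h\in\mathcal{C}$ with $\ip{h}{v}\ne\ip{h}{v'}$. Let
\[
k(\epsilon)=\log\frac{1+\epsilon\ip{h}{v}}{1+\epsilon\ip{h}{v'}} .
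\]
If every $B_{1+\epsilon h}$ were a multiple of $L$, we would have
\[
(1+\epsilon h(x))\Big(1+\frac{k(\epsilon)}{L(x)}\Big)=(1+\epsilon h(y))\Big(1+\frac{k(\epsilon)}{L(y)}\Big).
\]
The two coefficients of $k(\epsilon)$ have opposite signs. Solving for $k$ would therefore make it a rational function, which it is not.

By Lemma \ref{lem:linear}, there is an $s>0$ such that, for all $w\in\mathcal{C}$ and all $x$,
\begin{equation}
d(x,\hat x_w(u))-d(x,\hat x_w(u'))=s\left[L(x)+\log\frac{\ip{w}{v}}{\ip{w}{v'}}\right].
\end{equation}
Fix $x_0$, and let $wP/P(w)$ converge weakly to the point mass at $x_0$ along a sequence in $\mathcal{C}$. Both reconstructions converge to the unique minimizer of $d(x_0,\cdot)$, so the left-hand side tends to zero. The right-hand side tends to $s[L(x)-L(x_0)]$. Thus $L$ is constant, although it takes both signs. This contradiction proves the theorem.
\end{proof}

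\section{Limiting the Rate of the Second Encoder}
We return to finite alphabets. Now $\bY$ is observed by a second encoder of rate $R_2$, and the decoder receives only the two indices and $Z$. It must reproduce $\bX$ with distortion $D$, and $\bY$ with vanishing error probability. By the direct part of the Berger--Yeung theorem \cite{BY}, $(R_1,R_2,D)$ is achievable if some test channel satisfies $D_W(V)\le D$ and
\begin{equation}
R_1\ge I(X;U|Y),\qquad R_2\ge H(Y|U),\qquad R_1+R_2\ge H(Y)+I(X;U|Y).
\label{eq:by}
\end{equation}

\begin{theorem}
\label{th:two}
Let $\cX$ be finite, let $P$ be strictly positive, and let $d$ be any finite-valued distortion measure. Let $(R_1,D)$ be nontrivial, and let $\log(|\cX|+3)\le R_2<\infty$. There are a constant $c>0$ and finitely many finite-output channels such that:
\begin{enumerate}
\item[(i)] $(R_1,R_2,D)$ is achievable for each of them.
\item[(ii)] No single sequence of first encoders achieves $(R_1+c,R_2+c,D)$ for all of them, even if the second encoder and the decoder know the channel.
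\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:two}]
If $d$ is not logarithmic, take the set $\cW$ of Theorem \ref{th:main} and any $0<c<c(\cW)$. The rate $R_2$ suffices to send $\bY$ itself, which gives (i). The second index is a function of $(\bY,Z)$, which gives (ii).

Now let (\ref{eq:log}) hold, and put $h=H(\chi(X))$. By (\ref{eq:logwz}), the erasure channel $E_\varepsilon$ has Wyner--Ziv rate $\varepsilon h-D/a$ when this is positive. Let $\varepsilon_1=(R_1+D/a)/h<1$, and take $W_1=E_{\varepsilon_1}$. This channel satisfies (i).

Choose $\varepsilon_2<\varepsilon_1$ so close to $\varepsilon_1$ that $r=\varepsilon_2h-D/a$ satisfies $r/\varepsilon_2\ge R_1$. Let $W_2$ output an observation through $E_{\varepsilon_2}$ together with an independent finite-valued variable, chosen so that
\[
H(Y)=R_1+R_2-r.
\]
This is possible because $r<R_1$ and $R_2\ge\log(|\cX|+1)$. Let $U$ reveal $\chi(X)$ with probability $r/(\varepsilon_2h)$ and be erased otherwise. Under $W_2$ the distortion is $D$, and
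\[
I(X;U|Y)=r,\qquad I(X;U)=r/\varepsilon_2,\qquad H(Y|U)=R_1+R_2-r/\varepsilon_2\le R_2 .
\]
So (\ref{eq:by}) holds, and $W_2$ satisfies (i).

Suppose that one sequence of first encoders achieves $(R_1+c,R_2+c,D)$ for both channels. Let $T_1,T_2$ be the two indices, and put $T=(T_1,Z)$. Under $W_2$, Fano's inequality gives
\[
n(R_1+R_2+2c)+o(n)\ge I(\bX,\bY;T_1,T_2|Z)\ge nH(Y)-o(n)+I(\bX;T|\bY).
\]
Thus $I(\bX;T|\bY)\le n(r+2c)+o(n)$. Apply Lemma \ref{lem:converse} to both channels with $\theta=\varepsilon_2$, and pass to a subsequential limit $V$. We obtain
\[
D_{W_1}(V)\le D,\qquad r+2c\ge(1-\varepsilon_2)r+\varepsilon_2I_{W_2}(V).
\]
Since $D_{W_2}(V)=(\varepsilon_2/\varepsilon_1)D_{W_1}(V)$,
\[
I_{W_2}(V)\ge\varepsilon_2h-\frac{D_{W_2}(V)}{a}\ge r+\Big(1-\frac{\varepsilon_2}{\varepsilon_1}\Big)\frac Da .
\]
Hence $2c\ge\varepsilon_2(1-\varepsilon_2/\varepsilon_1)D/a>0$. Every smaller positive $c$ satisfies (ii).
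\end{proof}

\section*{Appendix A - Proof of Lemma \ref{lem:linear}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
The exterior product $A\wedge B$ of two vectors vanishes exactly when they are linearly dependent. By (\ref{eq:parallel}),
\[
(A_P+tA_\pi+t'A_{\pi'})\wedge(B_P+tB_\pi+t'B_{\pi'})=0
\]
for all small rational $t,t'\ge0$. The left-hand side is a polynomial in $(t,t')$, so all its coefficients vanish. Those of $t^2$ and $tt'$ give
\begin{equation}
A_\pi\wedge B_\pi=0,\qquad A_\pi\wedge B_{\pi'}+A_{\pi'}\wedge B_\pi=0 .
\label{eq:wedge}
\end{equation}

Choose indices $\pi_1,\pi_2$ for which $B_{\pi_1},B_{\pi_2}$ are linearly independent. The first identity gives $A_{\pi_i}=s_iB_{\pi_i}$. The second gives $(s_1-s_2)B_{\pi_1}\wedge B_{\pi_2}=0$, so $s_1=s_2=:s$. For any $\pi$, the second identity with $\pi'=\pi_i$ becomes
\[
(A_\pi-sB_\pi)\wedge B_{\pi_i}=0,\qquad i=1,2.
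\]
A vector that is a multiple of each of two independent vectors is zero. Hence $A_\pi=sB_\pi$.

Finally, $B_P+tB_{\pi_1}\ne0$ for some small rational $t$. For this $t$, (\ref{eq:parallel}) gives $\lambda s=1$, and so $s>0$.

\end{document}
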